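# Second-Order Accurate Online Inference for Stochastic Approximation via Random Scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

Random scaling turns one trajectory of a stochastic approximation algorithm into confidence intervals without estimating a covariance matrix. The intervals are valid in the limit, but the order of their coverage error has remained open. We first determine this order for Polyak–Ruppert averaging with stepsizes proportional to $k^{-a}$. The error has two explicit terms, of orders $n^{a-1}$ and $n^{1-2a}$, and no exponent $a\in(1/2,1)$ gives a worst-case error below order $n^{-1/3}$. We then show that recursive momentum removes both terms and gives coverage error $1/n$, up to logarithmic factors. The procedure makes one pass, uses $O(d)$ memory and operations per sample for all $d$ coordinates together, and can attain the length of the oracle Wald interval. It needs no density or non-lattice condition, and it extends to Markovian data. The same analysis proves near-$1/n$ accuracy of the Kiefer–Vogelsang–Bunzel test for non-Gaussian time series.

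## 1 Introduction

This paper concerns confidence intervals for the solution $\theta^\star\in\mathbb R^d$ of a stochastic equation

$$h(\theta):=\mathbb E[H(\theta,\xi)]=0,\tag{1}$$

given samples $\xi_1,\dots,\xi_n$. Problem (1) includes risk minimization, where $H$ is the gradient of a loss, and policy evaluation, where $H$ is a temporal-difference update. Our target is $w^\top\theta^\star$ for a unit vector $w$.

The offline approach solves the empirical version of (1). Its solution is asymptotically normal with covariance

$$\Sigma^\star=A^{-1}\Gamma A^{-\top},\qquad A=\nabla h(\theta^\star),\qquad \Gamma=\operatorname{Cov}(H(\theta^\star,\xi)).$$

Put $\sigma^2=w^\top\Sigma^\star w$. The Wald interval has asymptotic half-length $z_{1-\alpha/2}\,\sigma/\sqrt n$. Under Cramér's condition it is *second-order accurate*, meaning that its coverage is $1-\alpha+O(1/n)$ (Hall, 1992). For lattice data its error can be of order $n^{-1/2}$ (Brown et al., 2002).

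Averaged stochastic approximation attains the same covariance online (Polyak and Juditsky, 1992), and this covariance can be estimated by plug-in or batch-means methods (Chen et al., 2020). Random scaling (Lee et al., 2022) avoids the estimation step. It studentizes the average by the fluctuations of its own trajectory, as in the time-series test of Kiefer, Vogelsang and Bunzel (2000).

Much less is known about the accuracy of online intervals. Berry–Esseen bounds for the averaged iterate are given by Shao and Zhang (2022), Butyrin et al. (2026) and Cai et al. (2026). Guarantees for the multiplier bootstrap reach order $n^{-1/2}$ (Sheshukova et al., 2025). The HulC (Kuchibhotla et al., 2024) combines several independent runs and has an error quadratic in their median bias, but it does not attain the Wald length.

For random scaling, Li et al. (2026) study the rate of weak convergence of the underlying partial-sum process, and experiments show that nominal coverage can be approached slowly (Lee et al., 2026). Near-$1/n$ accuracy is known for the mean of a *Gaussian* time series (Jansson, 2004; Sun et al., 2008). Without Gaussianity, the strong approximation bounds of Gonçalves and Vogelsang (2011) are slower than $n^{-1/2}$. To our knowledge, two questions are open. What is the coverage error of random scaling in stochastic approximation? Can a linear-cost online interval have both the length and the accuracy of the offline one?

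In this paper, we answer both. For Polyak–Ruppert averaging with stepsizes $\gamma k^{-a}$ and $a\ne2/3$, the coverage equals

$$1-\alpha-c_1n^{a-1}-c_2n^{1-2a}+o(n^{a-1}+n^{1-2a}).$$

For the recursive momentum iteration of Section 2, we prove

$$\big|\mathbb P(w^\top\theta^\star\in\mathrm{CI}_n)-(1-\alpha)\big|\le\frac{(\log n)^C}{n}.$$

**Technical Contributions.**

(a) **A sharp rate for the standard procedure.** We compute $c_1$ and $c_2$. The first comes from the memory of the iterates and the second from their bias. In one dimension, a nonzero leading term means undercoverage at every confidence level. The best worst-case exponent is $1/3$.

(b) **Second-order accuracy without Cramér's condition.** We prove a near-$1/n$ bound for partial sums of weakly dependent variables, perturbed by a quadratic term and by a nonlinear initial transient. The normalizer itself supplies the smoothing that is usually assumed of the data.

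(c) **Accuracy at linear cost and oracle length.** We show that recursive momentum produces paths of this form and retains the efficient variance. Computing the normalizer on slowly increasing numbers of segments then gives the Wald length.

**Organization and notation.** Section 2 describes the method and Section 3 treats Polyak–Ruppert averaging. Section 4 proves the general coverage bound, which Section 5 applies to recursive momentum. Section 6 concludes, and the proofs are in the appendices.

We write $\|X\|_q=(\mathbb E\|X\|^q)^{1/q}$. The relation $a\lesssim b$ means $a\le(\log n)^Cb$ for some constant $C$ and all large $n$, whereas $O(\cdot)$ hides no logarithms. We write $X\prec b$, or $X=O_\prec(b)$, if $\|X\|_{c\log n}\lesssim b$ for every fixed $c$. Such bounds are uniform in all indices and can be added and multiplied. They imply $\|X\|\lesssim b$ with probability at least $1-n^{-c}$. Unless stated otherwise, $(\xi_k)_{k\in\mathbb Z}$ is i.i.d. and $\mathcal F_k=\sigma(\xi_i:i\le k)$.

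## 2 Random Scaling with Recursive Momentum

### 2.1 Bias removal via momentum

We use the ROOT-SGD iteration of Li et al. (2022), which builds on the recursive estimators of Nguyen et al. (2017) and Cutkosky and Orabona (2019). Starting from a deterministic $\theta_0=\theta_1$ and $v_0=0$, set

$$v_k=H(\theta_k,\xi_k)+\Big(1-\frac1k\Big)\big(v_{k-1}-H(\theta_{k-1},\xi_k)\big),\qquad \theta_{k+1}=\theta_k-\eta\mathbf 1_{\{k\ge k_0\}}v_k.\tag{2}$$

The estimate after $k$ samples is $\hat\theta_k=\theta_{k+1}$. The stepsize is constant over the run and satisfies

$$\eta\le(\log n)^{-2},\qquad 1/\eta\lesssim1,\qquad k_0=\lceil\eta^{-2}\rceil.\tag{3}$$

For example, $\eta=(\log n)^{-2}$ requires no knowledge of the problem.

A stepsize this large keeps the memory of the iteration short. In ordinary stochastic approximation it would also create a bias of order $\eta$. Momentum prevents this, because $k(v_k-h(\theta_k))$ is exactly a martingale.

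### 2.2 Interval design

Divide the run into $K$ segments of length $\ell=n/K$, where $1\le K\lesssim1$. We assume that $K$ divides $n$, which costs fewer than $K$ samples. For estimates $\hat\theta_1,\dots,\hat\theta_n$, define the path

$$s_0=0,\qquad s_k=k\,w^\top(\hat\theta_k-\theta^\star).$$

Let $s^\circ$ be $s$ minus its linear interpolation at the multiples of $\ell$. It does not depend on $\theta^\star$. Define

$$V_n=\frac K{n^2}\sum_{k=1}^n(s_k^\circ)^2,\qquad \mathrm{CI}_n=\Big[w^\top\hat\theta_n\pm x\sqrt{V_n/n}\Big].\tag{4}$$

The interval covers $w^\top\theta^\star$ exactly when

$$Q_n(s):=s_n^2/n-x^2V_n\le0.$$

For a function $f$ on $[0,1]$ with $f(0)=0$, define $f^\circ$ in the same way, using the points $j/K$, and put

$$Q(f)=f(1)^2-x^2K\int_0^1f^\circ(u)^2\,du.$$

Let $W$ be a standard Brownian motion and $Q_\infty=Q(W)$. For a fixed $\alpha\in(0,1)$, the critical value $x$ solves $\mathbb P(Q_\infty\le0)=1-\alpha$.

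The choice $K=1$ is ordinary random scaling, with $x=6.747$ at level 95%. Larger $K$ gives the batched Cramér–von Mises normalizer used in simulation analysis (Goldsman et al., 1999).

**Remark 2.1.** Iteration (2) evaluates $H$ twice per sample. Within a segment, $V_n$ requires a constant number of running sums for each coordinate. Hence all $d$ coordinate intervals together cost $O(d)$ memory and $O(d)$ further operations per sample.

## 3 Coverage Error of Polyak–Ruppert Averaging

In this section, $K=1$ and the estimates are the usual averages

$$\theta_k=\theta_{k-1}-\gamma_kH(\theta_{k-1},\xi_k),\qquad \gamma_k=\gamma k^{-a},\qquad \hat\theta_k=\frac1k\sum_{i=0}^{k-1}\theta_i,\tag{5}$$

with $\gamma>0$ and $a\in(1/2,1)$.

### 3.1 Assumptions

**Assumption 3.1.** The map $H(\cdot,\xi)$ is three times continuously differentiable, and its derivatives of orders one to three are bounded by $L$. For some $\mu>0$, we have $u^\top\nabla h(\theta)u\ge\mu\|u\|^2$ for all $\theta$ and $u$.

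**Assumption 3.2.** We have $\|H(\theta^\star,\xi)\|_q\le Lq$ for all $q\ge1$, and $\sigma>0$.

With bounded, nondegenerate features and sub-exponential responses, these assumptions cover least squares, ridge-penalized logistic regression and on-policy linear temporal-difference learning. The data may be discrete. We write $B=\nabla^2h(\theta^\star)$ and $B[\Omega]=\sum_{i,j}\Omega_{ij}\partial_i\partial_jh(\theta^\star)$.

### 3.2 A two-term expansion

We first describe how the coverage responds to a small change in the second moments of a Gaussian path. Let $N_0,N_1,\dots$ be independent standard normals, $\lambda_j=(\pi j)^{-2}$ and $V=\sum_{j\ge1}\lambda_jN_j^2$. With $\psi$ the $\chi_1^2$ density, set

$$p=x^2\,\mathbb E\psi(x^2V),\qquad p_j=x^2\,\mathbb E[\psi(x^2V)N_j^2].$$

For a bounded symmetric kernel $\Delta$ on $[0,1]^2$, define

$$\Delta^\circ(u,v)=\Delta(u,v)-u\Delta(1,v)-v\Delta(u,1)+uv\Delta(1,1),$$

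$$\Delta_j=2\iint\Delta^\circ(u,v)\sin(\pi ju)\sin(\pi jv)\,du\,dv,$$

$$\mathcal L(\Delta)=p\int_0^1\Delta^\circ(u,u)\,du-\sum_{j\ge1}(p-p_j)\Delta_j-\Delta(1,1)\sum_{j\ge1}\lambda_jp_j.$$

**Lemma 3.3.** We have $0<p_j<p$, and $\mathcal L$ is integration against a finite signed measure. Let $f$ be a Gaussian step process with $f(0)=0$, and let $\Delta(u,v)=\mathbb E[f(u)f(v)]-u\wedge v$. Suppose that $\sup|\Delta|+\sup(\mathbb Ef)^2\le\epsilon$, where $1/n\le\epsilon\le n^{-c}$ for some $c>0$. Then, for all $y$,

$$\big|\mathbb P(Q(f)\le y)-(1-\alpha)-\mathcal L(\Delta)\big|\lesssim\epsilon^2+|y|.$$

*Proof.* See Appendix B.1.

Let $\Omega$ solve $A\Omega+\Omega A^\top=\Gamma$, and put

$$\chi_1=w^\top A^{-1}\Sigma^\star w,\qquad \chi_2=w^\top A^{-2}\Omega w,\qquad \beta=\frac{\gamma\,w^\top A^{-1}B[\Omega]}{2(1-a)}.$$

**Theorem 3.4 (Coverage expansion).** Under Assumptions 3.1 and 3.2, for every $\delta>0$, the interval based on (5) satisfies

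$$\mathbb P(w^\top\theta^\star\in\mathrm{CI}_n)=1-\alpha-(c_1+o(1))n^{a-1}-(c_2+o(1))n^{1-2a}+O(n^{-a/2+\delta}),$$

where

$$c_1=\frac{\chi_2\,\mathcal L(u^a\mathbf 1_{\{u=v\}})-\chi_1\,\mathcal L((u\wedge v)^a)}{\gamma\sigma^2},\qquad c_2=-\frac{\beta^2}{\sigma^2}\,\mathcal L((uv)^{1-a}).$$

If $d=1$, then $c_1>0$. If $a\le2/3$ and $\beta\ne0$, then $c_2>0$. The last remainder can be omitted when $H(\theta,\xi)=\theta-\xi$, $\xi$ is Gaussian and $\theta_0=\theta^\star$.

*Proof.* See Appendix B.2.

The quantity $n^{-a/2}$ is the geometric mean of the two main orders, so the last remainder is negligible whenever $a\ne2/3$. For $a\ge2/3$, estimating a Gaussian mean already gives undercoverage of order $n^{a-1}$. For $a<2/3$, every one-dimensional problem with $h''(\theta^\star)\ne0$ gives undercoverage of order $n^{1-2a}$.

The worst-case exponent is therefore exactly $\min\{1-a,2a-1\}$, which is at most $1/3$. In particular, taking $a$ just above $1/2$ leaves a coverage error that barely decays on nonlinear problems.

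## 4 Coverage Error for Nearly Linear Paths

We now give conditions on a path under which random scaling is second-order accurate. All objects in this section may depend on $n$.

### 4.1 Path assumptions

**Assumption 4.1.** For some $m\lesssim1$, the vectors $Z_k=\mathsf f(\xi_{k-m+1},\dots,\xi_k)$ have fixed dimension, are centered, and satisfy $Z_k\prec1$. Let $\varepsilon_k$ be the first coordinate of $Z_k$. The path is $s=P+U+R$, where:

(a) $P_k=\sum_{i=1}^k\varepsilon_i$, and $\varsigma^2:=\operatorname{Var}(P_n)/n\gtrsim1$;

(b) $U_k=\sum_{i,j=1}^kZ_i^\top C^k_{ij}Z_j$, with deterministic $\|C^k_{ij}\|\lesssim1/\max(i,j)$;

(c) $R_k$ is $\mathcal F_k$-measurable, $R_1\prec1$, and $R_l-R_k\prec k^{-1/2}$ for $1\le k\le l\le n$.

The term $U$ represents the second-order behavior of an estimator. The term $R$ allows an arbitrary nonlinear transient, provided that it settles down. Both are of relative size $n^{-1/2}$, so neither can simply be discarded.

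Write $Q_n(\cdot,\cdot)$ for the symmetric bilinear form of $Q_n$. Let $\mathbf 1$ be the path equal to one for $k\ge1$, and let $\rho=R_{\lfloor n/4\rfloor}$. We approximate $Q_n(s)$ by

$$Y=Y_0+Y_1,\qquad Y_0=Q_n(P),\qquad Y_1=2Q_n(P,U+\rho\mathbf 1).\tag{6}$$

### 4.2 Second-order accuracy

In the next two lemmas, the path is rescaled so that $\sum_k\operatorname{Cov}(\varepsilon_0,\varepsilon_k)=1$. Let $\varphi_\infty$ be the characteristic function of $Q_\infty$.

**Lemma 4.2.** Under Assumption 4.1, for any $T_1\lesssim1$, we have $|\mathbb Ee^{\mathrm itY}-\varphi_\infty(t)|\lesssim1/n$ uniformly over $|t|\le T_1$.

*Proof.* See Appendix C.1.

**Lemma 4.3.** Under Assumption 4.1, there are $T_1,T_2\lesssim1$ such that $|\mathbb Ee^{\mathrm itY}|+|\varphi_\infty(t)|\lesssim1/n$ uniformly over $T_1\le|t|\le n/T_2$.

*Proof.* See Appendix C.2.

Lemma 4.2 rests on parity. The interval is symmetric, while the corrections of order $n^{-1/2}$ are odd in the noise. Lemma 4.3 takes the place of Cramér's condition. It combines the symmetrization method for quadratic forms (Götze, 1979; Bentkus and Götze, 1997) with the explicit kernel of $V_n$.

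**Theorem 4.4 (General coverage bound).** Under Assumption 4.1,

$$|\mathbb P(Q_n(s)\le0)-(1-\alpha)|\lesssim1/n.$$

Moreover, $s_n/(\varsigma\sqrt n)\Rightarrow\mathcal N(0,1)$. If $K\to\infty$, then $x\sqrt{V_n}/\varsigma\to z_{1-\alpha/2}$ in probability.

*Proof.* See Appendix C.3.

A first consequence removes the Gaussian assumption from the result of Jansson (2004), at the price of further logarithms.

**Corollary 4.5.** Let $X_k=\mathsf g(\xi_k,\xi_{k-1},\dots)$ be a real stationary process with positive long-run variance and $\|X_0\|_q\le Lq$ for all $q\ge1$. Suppose that $\|X_0-\mathbb E[X_0\mid\xi_{-m+1},\dots,\xi_0]\|_2$ decays geometrically in $m$. Then the interval (4), computed from the sample means, covers $\mathbb EX_0$ with probability $1-\alpha+O((\log n)^C/n)$.

*Proof.* See Appendix C.4.

## 5 Online Inference via Recursive Momentum

We return to iteration (2). The next two lemmas also hold when the problem varies with $n$, provided that $d$, $L$, $\mu$ and $\|\theta_0-\theta^\star\|$ are fixed and $\sigma\gtrsim1$.

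**Lemma 5.1.** Under Assumptions 3.1 and 3.2 and condition (3), $\theta_k-\theta^\star\prec k^{-1/2}$ and $kv_k\prec1$.

*Proof.* See Appendix D.1.

**Lemma 5.2.** Under the same conditions, the path of (2) satisfies Assumption 4.1, with $\varsigma^2=(1+o(1))\big(\sigma^2+O(\eta\operatorname{Tr}\Gamma)\big)$.

*Proof.* See Appendix D.2.

Thus the memory and bias terms of Section 3, which grow polynomially in the path $s$, are only polylogarithmic under momentum. This gives our main result.

**Theorem 5.3 (Second-order accurate online inference).** Under Assumptions 3.1 and 3.2, run (2) with parameters (3) and form the interval (4) with $1\le K\lesssim1$. There is a constant $C$ such that, for all large $n$,

$$\big|\mathbb P(w^\top\theta^\star\in\mathrm{CI}_n)-(1-\alpha)\big|\le\frac{(\log n)^C}{n}.$$

Furthermore, $\sqrt n\,w^\top(\hat\theta_n-\theta^\star)\Rightarrow\mathcal N(0,\sigma^2)$. If $K\to\infty$, the half-length of $\mathrm{CI}_n$ is $(1+o_p(1))\,z_{1-\alpha/2}\,\sigma/\sqrt n$.

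*Proof.* Combine Lemma 5.2 and Theorem 4.4, noting that $\eta\to0$. ∎

With $K=1$, the formula for the interval and its critical value are the usual ones. With $K=\lceil\log n\rceil$, the interval also has the oracle length. In both cases the bound covers lattice data, on which the offline Wald interval can have error of order $n^{-1/2}$.

**Corollary 5.4 (Markovian data).** Let $(\xi_k)$ be a uniformly geometrically ergodic Markov chain with any initial law. Suppose that Assumptions 3.1 and 3.2 hold under its stationary law, with $\Gamma$ the long-run covariance of $H(\theta^\star,\xi_k)$. Alternately skip $\lceil\log^2n\rceil$ samples and average $H$ over the next $\lceil\log^3n\rceil$ samples. Apply (2)–(4), treating each batch as one observation. Then all conclusions of Theorem 5.3 hold.

*Proof.* See Appendix D.3.

## 6 Conclusion

We determined the coverage error of random scaling for Polyak–Ruppert averaging and showed that its best worst-case exponent is $1/3$. Recursive momentum raises the exponent to $1$ at linear cost, with no asymptotic loss in variance or interval length.

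Several questions remain. The power of the logarithm is not optimized, and we do not prove a matching lower bound for (2). Our results concern rates, so they do not identify the sample size at which the improvement appears in practice. The parity argument is specific to symmetric intervals. Extensions to nonsmooth updates and to growing dimension would also be useful.

## Appendix A. Preliminary Lemmas

Auxiliary notation introduced in an appendix is local to that appendix.

The sine expansion of the Brownian bridge gives

$$Q_\infty=N_0^2-\frac{x^2}K\sum_{l\le K}\sum_{j\ge1}\lambda_jN_{lj}^2$$

with independent standard normals. Since $\sum_j\lambda_j=1/6$, we have $x^2\to6z_{1-\alpha/2}^2$ as $K\to\infty$. In particular, $x$ stays in a compact subset of $(0,\infty)$. Conditioning on all but $N_{11},N_{12}$ shows that the density of $Q_\infty$ is $O(K)$. Multiplying characteristic functions gives

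$$|\varphi_\infty(t)|\le C\exp\big(-c\sqrt{|t|/K}\big).\tag{A.1}$$

By definition, $Q_n(s,s')=\sum_{k,l}q_{kl}s_ks'_l$ with $\sum|q_{kl}|\lesssim1/n$. For the step function $f_s(u)=s_{\lceil nu\rceil}/\sqrt n$, the discrete and continuous interpolation weights differ by at most $1/\ell$. Hence

$$Q(f_s)-Q_n(s)\prec1/n\qquad\text{whenever }s_k\prec\sqrt n.\tag{A.2}$$

**Lemma A.1 (Pinelis, 1994).** If $q\ge2$ and the random vectors $X,Y$ satisfy $\mathbb E[Y\mid X]=0$, then $\|X+Y\|_q^2\le\|X\|_q^2+(q-1)\|Y\|_q^2$. Consequently, a sum of martingale differences $D_k\prec b_k$ is $O_\prec((\sum b_k^2)^{1/2})$.

We call a sequence *$m$-dependent* if any two subfamilies whose index sets are at distance at least $m$ are independent.

**Lemma A.2.** Let $X_1,\dots,X_n$ be centered and $m$-dependent, with $m\lesssim1$ and $X_k\prec1$. For deterministic coefficients,

$$\sum_ic_i^\top X_i\prec\Big(\sum_i\|c_i\|^2\Big)^{1/2},\qquad \sum_{i,j}X_i^\top C_{ij}X_j\prec\sum_{|i-j|<m}\|C_{ij}\|+\Big(\sum_{i,j}\|C_{ij}\|^2\Big)^{1/2}.$$

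*Proof.* For the first bound, split the indices into residue classes modulo $m$ and apply Lemma A.1. For the second, bound the terms with $|i-j|<m$ individually. Along each residue class of $j$, the variables $(\sum_{i\le j-m}X_i^\top C_{ij})X_j$ are martingale differences. Apply the first bound to the inner sum, and then Lemma A.1. The terms with $j\le i-m$ are treated in the same way. ∎

The next lemma is a local-dependence expansion of the kind used by Rinott and Rotar (2003). Let $Z$ satisfy the hypotheses of Lemma A.2. Let $G$ be an independent centered Gaussian sequence with the same covariance, and put $Z^\tau=\tau Z+\sqrt{1-\tau^2}\,G$. Define

$$\|F\|_*=\sup\big\|F\big((b_kZ_k+bG_k)_{k\le n}\big)\big\|_2,$$

where the supremum is over deterministic $b,b_1,\dots,b_n\in[0,1]$. Lemma A.2 applies uniformly to all these sequences. Let $\partial^r_{[k]}$ denote any partial derivative of order $r$ in coordinates whose time indices lie within $3m$ of $k$. Set

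$$\mathcal D_r(F)=\sum_k\max\|\partial^r_{[k]}F\|_*.$$

**Lemma A.3.** Let $F$ be smooth, with derivatives of polynomial growth. Then:

(a) $|\mathbb EF(Z^\tau)-\mathbb EF(G)|\lesssim\mathcal D_3(F)$ for all $\tau\in[0,1]$. In particular, $|\mathbb EF(Z^\tau)|\lesssim\mathcal D_3(F)$ when $F$ is odd.

(b) $|\mathbb EF(Z)-\mathbb EF(G)|\lesssim\mathcal D_4(F)+\sum_k\max\sup_\tau|\mathbb E\,\partial^3_{[k]}F(Z^\tau)|$.

*Proof.* Let $i,j,l$ index scalar coordinates. Gaussian integration by parts gives

$$\frac d{d\tau}\mathbb EF(Z^\tau)=\sum_i\Big(\mathbb E[Z_ig_i(Z)]-\sum_j\mathbb E[Z_iZ_j]\,\mathbb E\partial_jg_i(Z)\Big),\tag{A.3}$$

where $g_i(z)=\partial_iF(\tau z+\sqrt{1-\tau^2}G)$. Fix a coordinate $i$ with time index $k$. Let $Z^{(r)}$ be $Z$ with all times at distance less than $rm$ from $k$ set to zero.

Expand $g_i(Z)$ around $Z^{(1)}$. The constant term contributes nothing, since $Z_i$ is centered and independent of $Z^{(1)}$. In each linear term $Z_iZ_j\partial_jg_i(Z^{(1)})$, expand again around $Z^{(2)}$, which is independent of $Z_iZ_j$. This produces $\mathbb E[Z_iZ_j]\,\mathbb E\partial_jg_i(Z^{(2)})$. It cancels the subtracted term in (A.3), once that term is also expanded around $Z^{(2)}$.

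There remain $\lesssim1$ terms. Each is the expectation of a local monomial times a second derivative of $g_i$, with a coefficient $\lesssim1$. The integral form of Taylor's remainder and Cauchy–Schwarz give (a).

For (b), carry each expansion one order further. In every second-derivative term, replace the argument by $Z^{(3)}$, which is independent of the monomial. Factor the expectation, and then replace $Z^{(3)}$ by $Z$. Each remainder and each replacement costs $\lesssim\max\|\partial^4_{[k]}F\|_*$. The surviving terms are multiples of $\mathbb E\,\partial^3_{[k]}F(Z^\tau)$, with coefficients $\lesssim1$. ∎

**Lemma A.4.** Let $f$ be a Gaussian step process with $f(0)=0$, and let $\Delta=\mathbb E[f\otimes f]-u\wedge v$. Suppose that $\sup|\Delta|+\sup(\mathbb Ef)^2\le\epsilon\le1$. With $F=e^{\mathrm itQ}$,

$$\mathbb EF(f)=\varphi_\infty(t)+\tfrac12\mathbb E\langle D^2F(W),\Delta\rangle+O\big(\epsilon^2K|t|(1+K|t|)^3\big).$$

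The middle term is $O(\epsilon K|t|(1+K|t|))$.

*Proof.* The form $Q(f)$ integrates $f\otimes f$ against a signed measure of total variation $O(K)$. Therefore $D^rF$ is a measure on $[0,1]^r$. At any Gaussian process with bounded pointwise second moments, its expected total variation is $O(K|t|(1+K|t|)^{r-1})$.

Write $f=f_0+b$ with $b=\mathbb Ef$, and put $\Delta_0=\Delta-b\otimes b$. Since $F$ is even, the odd Taylor terms in $b$ have mean zero. Thus, up to the stated error,

$$\mathbb EF(f)=\mathbb EF(f_0)+\tfrac12\mathbb E\langle D^2F(f_0),b\otimes b\rangle.$$

Take $W$ independent of $f$. Along $f^\tau=\sqrt\tau f_0+\sqrt{1-\tau}\,W$, Gaussian interpolation gives $\frac d{d\tau}\mathbb EF(f^\tau)=\frac12\mathbb E\langle D^2F(f^\tau),\Delta_0\rangle$. Apply the same formula to the terms containing $D^2F$. It replaces their arguments by $W$, again within the stated error. ∎

## Appendix B. Proofs of Section 3

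### B.1 Proof of Lemma 3.3

The variable $V$ has all negative moments and $\psi$ is decreasing. Gaussian integration by parts therefore gives

$$p-p_j=-2x^4\lambda_j\,\mathbb E[N_j^2\psi'(x^2V)]\in(0,C\lambda_j].$$

This proves the first assertion.

Put $N_0(f)=f(1)$ and $N_j(f)=\sqrt2\,\pi j\int f^\circ(u)\sin(\pi ju)\,du$, so that we may take $N_j=N_j(W)$. Then $Q(f)=\sum_{j\ge0}\nu_jN_j(f)^2$, with $\nu_0=1$ and $\nu_j=-x^2\lambda_j$. Let $\delta_j=\mathbb EN_j(f)^2-1$. We have $\delta_0=\Delta(1,1)$ and $\lambda_j\delta_j=\Delta_j$. By Parseval's identity,

$$\mathcal L(\Delta)=\sum_{j\ge1}\lambda_jp_j(\delta_j-\delta_0).\tag{B.1}$$

Write $F=e^{\mathrm itQ_\infty}$. Then $\mathbb E[FN_iN_j]=\mathbf 1_{\{i=j\}}\varphi_\infty(t)/(1-2\mathrm it\nu_j)$. For a fixed function $b$, it follows that

$$\tfrac12\mathbb E\langle D^2F(W),b\otimes b\rangle=\mathbb E\big[F\big(\mathrm itQ(b)-2t^2Q(W,b)^2\big)\big]=\mathrm it\,\mathbb E\Big[F\sum_j\nu_jN_j(b)^2N_j^2\Big].$$

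Average over $b\sim f$ and over $b\sim W$, and subtract. The middle term in Lemma A.4 becomes $\mathrm it\,\mathbb E[FX]$, where $X=\sum_j\nu_j\delta_jN_j^2$. Since $\sum|\nu_j\delta_j|=O(1)$, this term is $O(|t\varphi_\infty(t)|)$.

We next bound large frequencies. By Weyl's inequality, the covariance operator of $f^\circ$ has eigenvalues $\lambda_j+O(\epsilon)$. The term $f(1)^2$ is a rank-one perturbation. Hence the quadratic part of $Q(f)$ has at least $r=\lceil\log n\rceil$ eigenvalues of magnitude at least $c/r^2$. Diagonalizing gives

$$|\mathbb Ee^{\mathrm itQ(f)}|\le(c|t|/r^2)^{-r/2},$$

because linear terms can only decrease the modulus. Thus $Q(f)$ has density $\lesssim1$, which accounts for the term $|y|$. Together with (A.1), the bound also shows that frequencies above $\log^4n$ contribute $O(n^{-2})$ to Fourier inversion.

By Lemma A.4, up to an error $\lesssim\epsilon^2$, the correction to $\mathbb P(Q_\infty\le0)$ is

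$$-\frac d{dy}\mathbb E[X\mathbf 1_{\{Q_\infty\le y\}}]\Big|_{y=0}=-\mathbb E\Big[\psi(x^2V)\Big(\delta_0x^2V-x^2\sum_{j\ge1}\lambda_j\delta_jN_j^2\Big)\Big].$$

Here we integrated out $N_0^2$. The right side equals (B.1). ∎

### B.2 Proof of Theorem 3.4

Let $e_k=\theta_k-\theta^\star$ and $g_k=H(\theta^\star,\xi_k)$. Define the linear iteration $y_k=(I-\gamma_kA)y_{k-1}-\gamma_kg_k$, with $y_0=0$. Put

$$\Pi_i^k=\prod_{j=i+1}^k(I-\gamma_jA),\qquad \pi_{ik}=\exp\Big(-\frac\mu2\sum_{j=i+1}^k\gamma_j\Big),\qquad \Phi_i^l=\gamma_i\sum_{k=i}^{l-1}\Pi_i^k.$$

We use the standard estimates for polynomial stepsizes (see Polyak and Juditsky, 1992):

$$\|\Pi_i^k\|=O(\pi_{ik}),\qquad \sum_{k\ge i}\pi_{ik}=O(1/\gamma_i),\qquad \sum_{i\le k}\gamma_i^{1+r}\pi_{ik}=O(\gamma_k^r)\quad(r\ge0).$$

Also, $\mathbb E[y_ky_k^\top]/\gamma_k\to\Omega$. The matrices $\Phi_i^l$ are bounded, and they tend to $A^{-1}$ when $i\to\infty$ with $i/l$ bounded away from one.

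**Step 1: reduction to a Gaussian path.** In this step, bounds on random terms hold in $L^q$ for every fixed $q$. Lemma A.1 gives

$$\|e_k\|_q^2\le(1-2\mu\gamma_k+C\gamma_k^2)\|e_{k-1}\|_q^2+C\gamma_k^2.$$

Hence $e_k=O(\sqrt{\gamma_k})$, and likewise $y_k=O(\sqrt{\gamma_k})$. The difference $r_k=e_k-y_k$ satisfies

$$r_k=(I-\gamma_kA)r_{k-1}-\gamma_k(\zeta_k+b_k).$$

Here $\zeta_k=H(\theta_{k-1},\xi_k)-h(\theta_{k-1})-g_k$ is a martingale difference of order $\sqrt{\gamma_k}$, and $b_k=h(\theta_{k-1})-Ae_{k-1}=O(\gamma_k)$. It follows that $r_k=O(\gamma_k)$, and therefore

$$b_k=\tfrac12B[y_{k-1},y_{k-1}]+O(\gamma_k^{3/2}),\qquad \sum_{k<l}r_k=O(1)-\sum_{1\le k<l}\Phi_k^l(\zeta_k+b_k).$$

The terms $\zeta_k$ and $O(\gamma_k^{3/2})$ contribute $O(n^{(1-a)/2})$, since $a>1/2$. The terms involving $B$ contribute a quadratic form $\sum_{i\le j}g_i^\top C_{ij}g_j$ to $s_l$, with

$$\|C_{ij}\|=O\Big(\gamma_i\gamma_j\sum_{k\ge j}\pi_{ik}\pi_{jk}\Big)=O(\gamma_i\pi_{ij}).$$

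Since $\sum\|C_{ij}\|^2=O(\sum_i\gamma_i)$, two applications of Lemma A.1 bound its centered part by $O(n^{(1-a)/2})$. Its mean is

$$\bar s_l=-\tfrac12\sum_{k<l}w^\top\Phi_k^lB\big[\mathbb Ey_{k-1}y_{k-1}^\top\big]=-(\beta+o(1))\,l^{1-a}.$$

For the linear part, summation by parts gives

$$\sum_{k<l}y_k=S_l-\frac{A^{-1}y_l}{\gamma_l}+T_l,\tag{B.2}$$

where $S_l=-A^{-1}\sum_{k\le l}g_k$ and $T_l=A^{-1}\sum_{1\le k<l}(\gamma_{k+1}^{-1}-\gamma_k^{-1})y_k$.

By Zaitsev (1998), i.i.d. centered vectors with an exponential moment can be coupled with i.i.d. Gaussian vectors of the same covariance so that the first $n$ partial sums differ by $O(\log n)$, with probability at least $1-1/n$. Apply this to $g_k$. Let $E_k$ be the differences of the partial sums, and let $\tilde y_k$ be the resulting change in $y_k$. Then $\tilde y_k+\gamma_kE_k$ follows the linear recursion with forcing $O(\gamma_k^2\log n)$. Thus $\tilde y_k=O(\gamma_k\log n)$, and (B.2) changes by $O(\log^2n)$.

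Let $s'_l=\bar s_l+w^\top\sum_{k<l}y_k$, computed with the Gaussian noise, and let $f=f_{s'}/\sigma$. Markov's inequality with large $q$ and (A.2) give

$$|Q_n(s)/\sigma^2-Q(f)|\le n^{-a/2+\delta/2}\tag{B.3}$$

with probability $1-O(1/n)$. In the Gaussian linear example $s=s'$, so the difference is $O_\prec(1/n)$.

**Step 2: second moments.** Telescoping gives $\mathbb E[y_kS_l^\top]=(\Pi_{k\wedge l}^k-\Pi_0^k)\Sigma^\star$. For $l\ge k$, we also have $\mathbb E[y_ly_k^\top]=\Pi_k^l\,\mathbb E[y_ky_k^\top]$. In particular, $\mathbb E\|T_l\|^2=O(n^{2a-1})=o(n^a)$.

Take $k=\lceil nu\rceil$ and $l=\lceil nv\rceil$, and project (B.2) onto $w$. The covariance of $S$ is $\sigma^2(k\wedge l)$. After division by $n^a/\gamma$, the other contributions are uniformly bounded and have the following pointwise limits:

- the cross terms between $S$ and $T$ tend to $2\chi_1(u\wedge v)^a$;
- the cross terms between $S$ and the middle term tend to $-\chi_1(u\wedge v)^a(1+\mathbf 1_{\{u=v\}})$;
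- the covariance of the middle term tends to $w^\top A^{-1}\Omega A^{-\top}w\;u^a\mathbf 1_{\{u=v\}}$;
- the remaining terms tend to zero, by Cauchy–Schwarz.

The Lyapunov equation gives $w^\top A^{-1}\Omega A^{-\top}w=\chi_1-\chi_2$. Therefore

$$\Delta(u,v)=\frac{n^{a-1}}{\gamma\sigma^2}\Big(\chi_1(u\wedge v)^a-\chi_2u^a\mathbf 1_{\{u=v\}}+o(1)\Big)+\frac{n^{1-2a}}{\sigma^2}\Big(\beta^2(uv)^{1-a}+o(1)\Big),$$

where the $o(1)$ terms converge boundedly and pointwise. Lemma 3.3, dominated convergence and (B.3) give the expansion.

**Step 3: signs.** The kernel $(u\wedge v)^a$ is the covariance of $W(u^a)$. For this process, $N_0(\cdot)$ has variance one and $N_j(\cdot)$ has variance $\int2\cos^2(\pi ju)\,d(u^a)\le2$. As in (B.1),

$$\mathcal L((u\wedge v)^a)\le\sum_j\lambda_jp_j.$$

For $\Delta=u^a\mathbf 1_{\{u=v\}}$, we have $\Delta^\circ=\Delta+uv$ on $[0,1)^2$ and $\Delta_j=2\lambda_j$. Hence

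$$\mathcal L(u^a\mathbf 1_{\{u=v\}})=\frac p{1+a}+\sum_j\lambda_jp_j.$$

If $d=1$, then $\chi_1=2\chi_2>0$. Since $\sum_j\lambda_jp_j\le p/6$, we obtain $\gamma\sigma^2c_1\ge\chi_2\,p\,\big(\frac1{1+a}-\frac16\big)>0$.

Finally, $\mathcal L((uv)^{1-a})=\sum_j\lambda_jp_j(2m_j^2-1)$, where

$$m_j=(1-a)\int_0^1u^{-a}\cos(\pi ju)\,du=a(1-a)(\pi j)^{a-1}\int_0^{\pi j}u^{-a-1}\sin u\,du.$$

The last integral is an alternating sum with decreasing terms, so $0<m_j\le m_1$. For $a\le2/3$,

$$m_1=\int_0^1\cos(\pi v^{1/(1-a)})\,dv\le\int_0^1\cos(\pi v^3)\,dv\le1-\frac{\pi^2}{14}+\frac{\pi^4}{312}<\frac1{\sqrt2}.$$

Thus $c_2>0$ when $\beta\ne0$. ∎

## Appendix C. Proofs of Section 4

By $m$-dependence, the long-run variance of $\varepsilon$ differs from $\varsigma^2$ by $\lesssim1/n$. Rescaling it to one preserves Assumption 4.1 and the coverage event. We then have

$$|\operatorname{Cov}(P_k,P_l)-k\wedge l|\lesssim1.\tag{C.1}$$

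Lemma A.2 gives $P_k\prec\sqrt k$ and $U_k\prec1$. Hence $Y_0\prec1$ and $Y_1\prec n^{-1/2}$.

Write $Y_0=n^{-1}\sum_{i,j}\kappa_{ij}\varepsilon_i\varepsilon_j$, where $|\kappa_{ij}|\le1+x^2$. For $i,j$ in the last segment,

$$\kappa_{ij}=1-\frac{x^2}\ell\sum_{k=n-\ell+1}^n\Big(\mathbf 1_{\{k\ge i\}}-\frac{k-n+\ell}\ell\Big)\Big(\mathbf 1_{\{k\ge j\}}-\frac{k-n+\ell}\ell\Big).$$

Expanding the product gives

$$\kappa_{ij}=\frac{x^2}\ell\max(i,j)+\varpi(i)+\varpi(j)\tag{C.2}$$

for a quadratic polynomial $\varpi$. On this segment, $\kappa$ is $O(1/\ell)$-Lipschitz in each index.

### C.1 Proof of Lemma 4.2

Regard $F_0=e^{\mathrm itY_0}$, $F_1=F_0\,Q_n(P,U)$ and $F_2=F_0\,Q_n(P,\mathbf 1)$ as functions of $Z$. The first is even and the other two are odd. Since $Y_1\prec n^{-1/2}$,

$$\big|\mathbb Ee^{\mathrm itY}-\mathbb EF_0-2\mathrm it\,\mathbb EF_1-2\mathrm it\,\mathbb E[\rho F_2]\big|\lesssim1/n.$$

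**The main term.** By Lemma A.2, the first derivatives of $Y_0$ are $O_\prec(n^{-1/2})$. Its second derivatives are $O(1/n)$, and the higher ones vanish. Thus every derivative of fixed order $r$ satisfies $\partial^rF_0\prec n^{-r/2}$, uniformly over the sequences defining $\|\cdot\|_*$. In particular, $\mathcal D_4(F_0)\lesssim1/n$.

Each third derivative of $F_0$ is odd. Lemma A.3(a) therefore gives $|\mathbb E\partial^3F_0(Z^\tau)|\lesssim n\cdot n^{-3}$. Lemma A.3(b) now yields $|\mathbb EF_0(Z)-\mathbb EF_0(G)|\lesssim1/n$. Finally, (C.1), (A.2) and Lemma A.4 give $|\mathbb EF_0(G)-\varphi_\infty(t)|\lesssim1/n$.

**The quadratic correction.** Assumption 4.1(b) and Lemma A.2 give $\partial^r_{[k]}U_l\prec k^{-r/2}$ for $r=0,1,2$, and the third derivatives vanish. Also, $\partial^r(F_0P_l)\prec n^{(1-r)/2}$. Since $\sum|q_{kl}|\lesssim1/n$, the product rule gives

$$\partial^3_{[k]}F_1\prec\frac1n\max_{r\le2}\;n^{(r-2)/2}k^{-r/2}=\frac1{nk}.$$

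As $F_1$ is odd, Lemma A.3(a) gives $|\mathbb EF_1|\lesssim1/n$.

**The transient.** Telescope $\rho$ along dyadic times. This expresses it as a sum of $O(\log n)$ terms $\rho_k$, where $\rho_k$ is $\mathcal F_k$-measurable and $\rho_k\prec k^{-1/2}$.

Let $F_2^k$ be $F_2$ with the coordinates at times below $k+m$ set to zero. This changes $P$ by $O_\prec(\sqrt k)$, so $F_2-F_2^k\prec\sqrt k/n$. The variable $F_2^k(Z)$ is independent of $\rho_k$. The function $F_2^k$ is odd and its third derivatives are $O_\prec(n^{-2})$, so $|\mathbb EF_2^k|\lesssim1/n$. Therefore

$$|\mathbb E[\rho_kF_2]|\le|\mathbb E\rho_k|\,|\mathbb EF_2^k|+\|\rho_k\|_2\|F_2-F_2^k\|_2\lesssim1/n.$$

Summing over the dyadic times completes the proof. ∎

### C.2 Proof of Lemma 4.3

**Step 1: resampling.** Replace one innovation $\xi_i$ by an independent copy, and let $\zeta_i$ be the resulting decrease in $\sum_{k=i}^{i+m-1}\varepsilon_k$. The variable $\zeta_i$ is symmetric and $\zeta_i\prec1$. It depends only on the copy and on innovations at distance less than $m$ from $i$.

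Apply the Efron–Stein inequality to partial sums of $\varepsilon$ whose length tends to infinity. Since the long-run variance is one, it gives $\mathbb E\zeta_i^2\ge2$. Put $\Lambda=\mathbb E\zeta_i^4$, so that $4\le\Lambda\lesssim1$. Taylor's theorem gives

$$|\mathbb Ee^{\mathrm iy\zeta_i}|\le e^{-y^2/2}\qquad\text{for }|y|\le\Lambda^{-1/2}.\tag{C.3}$$

Set $N=\lceil\Lambda\log^2n\rceil$ and $T_1=240\,mKN^2\log^2n$. The required bound on $\varphi_\infty$ then follows from (A.1). For $T_1\le|t|\le n$, define

$$b=\Big\lceil\frac{nN\log^2n}{|t|}\Big\rceil,\qquad M=4Nb,\qquad \omega=\Big\lfloor\frac\ell{5M}\Big\rfloor.$$

These satisfy $|t|M/n\lesssim1$ and $\omega\ge\max\{3m,\ell/(10M)\}$. With $n'=n-\lfloor\ell/2\rfloor$, choose two interlaced sets of times in the last segment:

$$I=\{n'+(2r-1)\omega:1\le r\le M\},\qquad J=\{j_r=n'+2r\omega:1\le r\le M\}.$$

The variables $(\zeta_i)_{i\in I\cup J}$ are i.i.d. Each $Z_k$ shares innovations with at most one of them, and $\rho$ shares innovations with none.

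Let $\nabla_I$ subtract from a variable its version with all innovations in $I$ resampled, and define $\nabla_J$ likewise. Two applications of conditional Cauchy–Schwarz give

$$|\mathbb Ee^{\mathrm itY}|^4\le\mathbb E\exp(\mathrm it\nabla_I\nabla_JY).\tag{C.4}$$

**Step 2: the mixed difference.** We claim that $t\nabla_I\nabla_JY=\Psi+\Xi$, where

$$\Psi=\sum_{j\in J}y_j\zeta_j,\qquad y_j=\frac{2t}n\sum_{i\in I}\kappa_{ij}\zeta_i,\qquad \Xi\prec n^{-1/2}.\tag{C.5}$$

We apply Lemma A.2 to $Z$ together with its resampled versions and their differences. First,

$$\nabla_I\nabla_JY_0=\frac2n\sum_{k,l}\kappa_{kl}(\nabla_I\varepsilon_k)(\nabla_J\varepsilon_l).$$

Replacing each index of $\kappa$ by the corresponding resampled time costs $O_\prec(M/n^2)$ and leaves $\Psi/t$.

Next, resampling affects at most $2Mm$ times, all at least $n/2$. The relevant coefficients of $U$ are therefore $\lesssim1/n$, and

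$$\nabla_IP_k\prec\sqrt M,\qquad \nabla_IU_k\prec\sqrt{M/n},\qquad \nabla_I\nabla_JP_k=0,\qquad \nabla_I\nabla_JU_k\prec M/n.$$

The same bounds hold with $I$ and $J$ exchanged. The product rule for differences gives $\nabla_I\nabla_JY_1\prec Mn^{-3/2}$. Since $|t|M/n\lesssim1$, this proves (C.5).

**Step 3: the coefficients $y_j$.** We show that, with probability at least $1-2n^{-40}$,

$$\max_{j\in J}|y_j|\le\Lambda^{-1/2}\qquad\text{and}\qquad\sum_{j\in J}y_j^2\ge c\log^4n.\tag{C.6}$$

Lemma A.1 gives $y_j\prec|t|\sqrt M/n\lesssim\sqrt{|t|/n}$. The first assertion follows for $|t|\le n/T_2$, when $T_2$ is a large enough power of $\log n$.

For the second assertion, consider the third differences

$$X_r=y_{j_{r+3b}}-3y_{j_{r+2b}}+3y_{j_{r+b}}-y_{j_r}.$$

Third differences annihilate quadratic polynomials. By (C.2), $X_r$ therefore involves only those $\zeta_i$ with $j_r<i<j_{r+3b}$. For $j_r<i<j_{r+b}$, the coefficient of $\zeta_i$ is $-2tx^2(i-j_r)/(n\ell)$. Hence

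$$\mathbb EX_r^2\ge\frac{c\,t^2b^3\omega^2}{n^2\ell^2}\ge\frac{c'\,t^2b}{n^2N^2}.$$

The kurtosis of $X_r$ is at most $3+\Lambda\le2\Lambda$. By the Paley–Zygmund inequality, $X_r^2\ge\frac12\mathbb EX_r^2$ with probability at least $1/(8\Lambda)$.

Fix $r\in\{1,\dots,b\}$. The variables $X_{r+4bl}$, for $0\le l<N$, are independent. With probability at least $1-e^{-(\log^2n)/8}$, one of them satisfies this lower bound. Different values of $r$ use disjoint sets of coefficients $y_j$, and each $X_r^2$ is at most $20$ times the sum of its four $y_j^2$. A union bound over $r$ gives $\sum_jy_j^2\ge c\,(tb/(nN))^2\ge c\log^4n$.

**Step 4: conclusion.** Expand $e^{\mathrm i\Xi}$ to order seven. By (C.5), the expected remainder is $\lesssim n^{-4}$.

The variable $\Xi$ is a polynomial of degree at most three in $\rho$ and the coordinates of the versions of $Z$. Its absolute coefficients sum to $\lesssim n^2$. The Taylor polynomial is thus a combination of monomials $\mathsf M\prec1$ of degree at most $21$, with absolute coefficients summing to $\lesssim n^{14}$.

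Each such monomial shares innovations with at most $21$ of the variables $\zeta_j$, $j\in J$. Integrate out the others, conditionally on $\mathsf M$ and on all remaining $\zeta$'s. On the event (C.6), inequality (C.3) bounds the resulting factor by $\exp(-(c\log^4n-21)/2)$. On its complement, use Cauchy–Schwarz. We obtain $|\mathbb E[\mathsf Me^{\mathrm i\Psi}]|\lesssim n^{-20}$. The right side of (C.4) is therefore $\lesssim n^{-4}$, as required. ∎

### C.3 Proof of Theorem 4.4

Put $E_k=R_k-\rho$, so that $E_k\prec k^{-1/2}$. The definition of $Q_n$ gives

$$Q_n(P,E)\prec\frac1n+\frac1{n^2}\sum_k\sqrt{n/k}\lesssim\frac1n,\qquad Q_n(U+R)\prec\frac1n.$$

Thus $Q_n(s)-Y\prec1/n$.

Let $T=n/T_2$. Esseen's smoothing inequality gives

$$\sup_y|\mathbb P(Y\le y)-\mathbb P(Q_\infty\le y)|\le\frac1\pi\int_{-T}^T\frac{|\mathbb Ee^{\mathrm itY}-\varphi_\infty(t)|}{|t|}\,dt+O(K/T).$$

For $|t|\le1/n$, the integrand is at most $\mathbb E|Y|+\mathbb E|Q_\infty|\lesssim1$. Elsewhere, Lemmas 4.2 and 4.3 apply. The supremum is therefore $\lesssim1/n$. We also have $|Q_n(s)-Y|\lesssim1/n$ with probability at least $1-1/n$, and $Q_\infty$ has density $O(K)$. This proves the coverage bound.

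For asymptotic normality, apply Lemma A.3(a) to $\exp(\mathrm itP_n/\sqrt n)$ and use $s_n-P_n\prec1$.

For the last assertion, replacing $s$ by $P$ changes $V_n$ by $O_\prec(n^{-1/2})$. The resulting quantity is an average of $K$ terms, one for each segment, and terms from nonadjacent segments are independent. Each has mean $1/6+o(1)$ by (C.1). Each also has second moment $O(1)$, because the fourth cumulant of $P_k$ is $\lesssim k$, so that $\mathbb EP_k^4=O(\ell^2)$ for $k\le\ell$. If $K\to\infty$, then $V_n\to1/6$ in probability, while $x^2\to6z_{1-\alpha/2}^2$. ∎

### C.4 Proof of Corollary 4.5

Take $m=\lceil\log^3n\rceil$ and $\varepsilon_k=\mathbb E[X_k-\mathbb EX_0\mid\xi_{k-m+1},\dots,\xi_k]$. Let $D$ be the error of this approximation. The inequality $\|D\|_q^q\le\|D\|_2\|D\|_{2q-2}^{q-1}$ gives $D\prec n^{-3}$. Assumption 4.1 now holds with $U=0$ and with $R$ equal to the accumulated approximation error. ∎

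## Appendix D. Proofs of Section 5

Write $e_k=\theta_k-\theta^\star$ and $z_k=kv_k$. Let $g_k$, $A_k$ and $B_k$ be the value and the first two derivatives of $H(\cdot,\xi_k)$ at $\theta^\star$. Let $\bar A_k$ be the average of $\nabla H(\cdot,\xi_k)$ over the segment from $\theta_{k-1}$ to $\theta_k$.

For $k>k_0$, we have $(k-1)(\theta_k-\theta_{k-1})=-\eta z_{k-1}$. Hence (2) becomes

$$z_k=(I-\eta\bar A_k)z_{k-1}+H(\theta_k,\xi_k).\tag{D.1}$$

For every $k$, (2) also gives $\mathbb E[z_k-z_{k-1}\mid\mathcal F_{k-1}]=kh(\theta_k)-(k-1)h(\theta_{k-1})$. Therefore

$$kh(\theta_k)=z_k-M_k,\tag{D.2}$$

where $M_k$ is the martingale with increments

$$D_k=H(\theta_k,\xi_k)-h(\theta_k)-\eta\mathbf 1_{\{k>k_0\}}\big(\bar A_k-\mathbb E[\bar A_k\mid\mathcal F_{k-1}]\big)z_{k-1}.$$

Let $q=c\log n$, and let $u$ be $\mathcal F_{k-1}$-measurable. Lemma A.1 and Assumption 3.1 give

$$\|(I-\eta\bar A_k)u\|_q^2\le(1-2\eta\mu+4q\eta^2L^2)\|u\|_q^2\le(1-\eta\mu/2)^2\|u\|_q^2\tag{D.3}$$

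for large $n$, because $q\eta\to0$. The same bound holds with $A_k$ in place of $\bar A_k$.

### D.1 Proof of Lemma 5.1

For $k\le k_0$, the iterate does not move. Both claims then follow from $k_0\lesssim1$. For $k\ge k_0$, put

$$b_k=q+\|z_{k_0}\|_q+\max_{j\le k}\|e_j\|_q.$$

Equations (D.1) and (D.3) give $\|z_k\|_q\le Cb_k/\eta$. It follows that $\|D_j\|_q\le Cb_k$ for $j\le k$, and so $\|M_k\|_q\le C\sqrt{qk}\,b_k$. Since $\|h(\theta_k)\|\ge\mu\|e_k\|$, identity (D.2) yields

$$\|e_k\|_q\le C\Big(\frac1{\eta k}+\sqrt{\frac qk}\Big)b_k.$$

For $k\ge k_0\ge\eta^{-2}$, the coefficient of $b_k$ is at most $C\eta(1+\sqrt q)\le1/2$. Thus $b_k\le b_{k_0}+b_k/2$, which gives $b_k\le2b_{k_0}\lesssim1$. Substituting back proves both bounds. ∎

### D.2 Proof of Lemma 5.2

**Step 1: stationary approximations.** Let the vector $z_k^0$ and the matrix $J_k$ be the stationary solutions of

$$z_k^0=(I-\eta A_k)z_{k-1}^0+g_k,\qquad J_k=(I-\eta A_k)J_{k-1}+A_k-\eta B_k[\,\cdot\,,z_{k-1}^0].$$

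By (D.3), they exist and are $O_\prec(1)$. Moreover, $\mathbb Ez_k^0=0$.

Lemma 5.1 gives $e_k\prec k^{-1/2}$ and $e_k-e_{k-1}\prec1/k$. Taylor's theorem then gives

$$\bar A_k=A_k+B_k[e_k,\cdot\,]+O_\prec(1/k),\qquad H(\theta_k,\xi_k)=g_k+A_ke_k+O_\prec(1/k).$$

We use the following consequence of (D.3). Suppose that an adapted sequence satisfies $u_{k_0}\prec1$ and $u_k=(I-\eta A_k)u_{k-1}+O_\prec(k^{-r})$ for $k>k_0$. Then $u_k\prec k^{-r}$, because $1/\eta$ and $k_0$ are $\lesssim1$.

By (D.1), this applies to $z_k-z_k^0$ with $r=1/2$. We may therefore replace $B_k[e_k,z_{k-1}]$ by $B_k[e_k,z^0_{k-1}]$ at cost $O_\prec(1/k)$. The same principle then applies to $z_k-z_k^0-J_ke_k$ with $r=1$. Hence

$$z_k=z_k^0+J_ke_k+O_\prec(1/k).$$

Substituting into $D_k$ gives $D_k=D_k^0+D_k^1e_k+O_\prec(1/k)$, where

$$D_k^0=g_k-\eta(A_k-A)z_{k-1}^0,\qquad D_k^1=(A_k-A)(I-\eta J_{k-1})-\eta(B_k-B)[\,\cdot\,,z_{k-1}^0].$$

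Both $D_k^0$ and $D_k^1$ are stationary martingale differences. These expansions hold trivially for $k\le k_0$ as well, since then $k\lesssim1$.

**Step 2: expansion of the path.** The martingale $M_k-\sum_{j\le k}D_j^0$ has increments $O_\prec(j^{-1/2})$, so it is $O_\prec(1)$. By (D.2),

$$e_k=\tilde e_k+O_\prec(1/k),\qquad \tilde e_k:=-\frac1kA^{-1}\sum_{i=1}^{k-1}D_i^0.$$

Since $\tilde e_j$ is $\mathcal F_{j-1}$-measurable, the process

$$M_k'=M_k-\sum_{j=1}^k(D_j^0+D_j^1\tilde e_j)$$

is a martingale with increments $O_\prec(1/j)$. Thus $M_l'-M_k'\prec k^{-1/2}$ for $l\ge k$.

Expand $h$ to second order in (D.2), and use $ke_{k+1}=ke_k-\eta z_k$ for $k\ge k_0$. For all $k$, this gives

$$ke_{k+1}=A^{-1}(z_k^0-M_k)-\eta z_k^0-\tfrac k2A^{-1}B[\tilde e_k,\tilde e_k]+O_\prec(k^{-1/2}).$$

Summing $D_j^0=z_j^0-z_{j-1}^0+\eta Az_{j-1}^0$, we obtain $s=P+U+R$, with

$$P_k=-\eta\sum_{j=1}^kw^\top z_j^0,\qquad U_k=-w^\top A^{-1}\Big(\sum_{j=1}^kD_j^1\tilde e_j+\frac k2B[\tilde e_k,\tilde e_k]\Big),$$

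$$R_k=w^\top(A^{-1}-\eta I)z_0^0-w^\top A^{-1}M_k'+O_\prec(k^{-1/2}).$$

All terms are adapted, and $R$ satisfies Assumption 4.1(c). With $Z_k=(-\eta w^\top z_k^0,\,D_k^0,\,D_k^1)$, the coefficients of $U$ satisfy Assumption 4.1(b).

To make $Z$ finitely dependent, take $m=\lceil\eta^{-1}\log^2n\rceil$. Compute $Z_k$ by restarting both stationary recursions from zero at time $k-m$. The resulting vectors remain centered and stationary. By (D.3), they differ from the original ones by $O_\prec(m(1-\eta\mu/2)^{m-2})$, which is $O_\prec(n^{-4})$. The corresponding changes in $P$ and $U$ are adapted and $O_\prec(1/n)$, so we absorb them into $R$.

**Step 3: the variance.** We have $P_n=-w^\top A^{-1}\sum_{j\le n}D_j^0+O_\prec(1)$. Since $z_{j-1}^0$ is centered and independent of $\xi_j$,

$$\operatorname{Var}(w^\top A^{-1}D_j^0)=\sigma^2+\eta^2\,\mathbb E\big(w^\top A^{-1}(A_j-A)z_{j-1}^0\big)^2.$$

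For the same reason, the recursion for $z^0$ gives $\mathbb E\|z_j^0\|^2\le(1-\eta\mu)\mathbb E\|z_{j-1}^0\|^2+\operatorname{Tr}\Gamma$. By stationarity, $\mathbb E\|z_j^0\|^2\le\operatorname{Tr}\Gamma/(\eta\mu)$. The variance above therefore lies between $\sigma^2$ and $\sigma^2+O(\eta\operatorname{Tr}\Gamma)$. This proves Assumption 4.1(a) and the formula for $\varsigma^2$. ∎

### D.3 Proof of Corollary 5.4

Let $b=\lceil\log^3n\rceil$, and let $n'$ be the number of batches, so that $n'b/n\to1$. Each batch follows a gap of at least $\log^2n$ steps. By uniform ergodicity, the joint law of the batches is within total variation $O(ne^{-c\log^2n})$ of that of independent stationary batches. We may therefore assume independence.

Averaging preserves the bounds in Assumptions 3.1 and 3.2. The noise covariance $\Gamma_b$ of a batch satisfies $b\Gamma_b\to\Gamma$, because the autocovariances are summable. The corresponding variance is $\sigma_b^2=(\sigma^2+o(1))/b\gtrsim1$, and $\eta\operatorname{Tr}\Gamma_b=o(\sigma_b^2)$.

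Lemma 5.2 and Theorem 4.4 thus apply with sample size $n'$. The coverage error is $\lesssim1/n'\lesssim1/n$. The limit law and the interval length follow from $\varsigma^2/n'=(1+o(1))\,\sigma^2/n$. ∎
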